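\documentclass[UKenglish]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\NP}{\mbox{{\sf NP}}}
\newcommand{\CRMM}{\mbox{{\sf CRMM}}}
\newcommand{\CPM}{\mbox{{\sf CPM}}}
\newcommand{\SC}{{\sf Set Cover}}
\newcommand{\vote}{\mathrm{vote}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Classified Rank-Maximal Matchings and Popular Matchings\\ with Few Crossing Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider matchings of applicants to posts in which applicants rank posts, possibly with ties, and vertices place upper quotas on classes of their neighbors. Nasre, Nimbhorkar and Pulath showed that rank-maximal and popular matchings can be computed efficiently if no two classes of a vertex cross, and that both problems are \NP-hard in general. We ask how much crossing the two problems tolerate.

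We show that both are solvable in polynomial time for every fixed number of crossing classes, however many other classes there are. For popularity, each applicant has quota one and only posts have classes. The two problems depend very differently on the number $\tau$ of {\em cells} into which the crossing classes cut each other. In an instance of size $m$, a rank-maximal matching can be found in time $g(\tau)\,m^{O(1)}$. A popular matching of minimum cost, if one exists, can be found in time $m^{\tau^{O(\tau)}}$, and under the Exponential Time Hypothesis the exponent cannot be lowered to $\tau^{o(\tau)}$, even for deciding existence under strict preferences.

We also show that the existence of a popular matching is \NP-hard to decide with $O(\log m)$ crossing classes, and, when ties are allowed, on instances that become laminar after deleting a single class. For arbitrary classifications it is $\Sigma_2^p$-complete.
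\end{abstract}

\section{Introduction}\label{sec:intro}

An instance consists of a bipartite graph $G=(A\cup P,E)$ on applicants $A$ and posts $P$. Each applicant ranks her neighbors, and ties are allowed. Each vertex $u$ has a quota $q(u)$ and a family of {\em classes}. A class $C$ of $u$ is a non-empty set of neighbors of $u$ and has its own quota $q(C)$. We identify $C$ with the set of edges joining $u$ to these neighbors, and we treat $q(u)$ as the quota of the class of all edges at $u$. We assume that the classes of a vertex are distinct and that $1\le q(C)\le |C|$. A matching $M\subseteq E$ is {\em feasible} if $|M\cap C|\le q(C)$ for every class $C$. We write $m$ for the total number of vertices, edges and classes.

Nasre, Nimbhorkar and Pulath~\cite{NNP} studied two problems in this model. The \CRMM\ problem asks for a {\em rank-maximal} feasible matching, one that lexicographically maximizes the numbers of edges of rank $1,2,\ldots$. The \CPM\ problem is posed in the {\em many-to-one setting}, in which applicants have quota one and only posts have further classes. Let $\Delta(N,M)$ be the number of applicants who prefer $N$ to $M$ minus the number who prefer $M$ to $N$, where being unmatched is worst. We say that $N$ {\em beats} $M$ if $\Delta(N,M)>0$. A feasible matching is {\em popular} if no feasible matching beats it. The task in \CPM\ is to find a popular matching or report that there is none.

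Two classes of the same vertex {\em cross} if they intersect and neither contains the other. An instance without such a pair is {\em laminar}. Both problems are polynomial-time solvable on laminar instances and \NP-hard in general~\cite{NNP}. The hard instances have crossing classes for every variable and clause of a formula, but an application may have very few. For example, a course allocation could be laminar except for one course, which limits both its first-year students and its students from other departments. This suggests the following question: {\em how much crossing does it take to make the two problems hard?} We measure crossing as follows.

\begin{definition}
A {\em crossing class} is a class that crosses some other class. A {\em cluster} is a connected component of the graph on the crossing classes in which two classes are adjacent when they cross. The union of a cluster is partitioned into {\em cells}: two edges are in the same cell if they belong to the same classes of the cluster. We denote the number of crossing classes by $k$ and the total number of cells by $\tau$.
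\end{definition}

A laminar instance has $\tau=0$, and every other instance has $3\le\tau<2^k$. The course allocation above has $k=2$ and $\tau=3$, regardless of the numbers of students and courses.

Fixing the number of matched edges in each cell leaves a laminar instance. This settles rank-maximality for constant $\tau$. It does not settle popularity, because a popular matching must also withstand rivals that fill the cells differently. Consider Figure~\ref{fig:example} and the matchings $M=\{(a_2,p),(a_3,p')\}$ and $M'=\{(a_2,p),(a_4,p')\}$. They fill the cells in the same way, and both are popular among the matchings that do so. The matching $M$ is popular, since $a_1$ can gain only if $a_2$ loses and $a_4$ can gain only if $a_3$ loses. However, $M'$ is beaten by $\{(a_1,p),(a_3,p),(a_4,p')\}$.

\begin{figure}[ht]
\[
\begin{array}{l@{\qquad\qquad}l}
a_1:\ p & q(p)=2,\quad q(p')=1\\
a_2:\ p & \text{classes of $p$: } \{a_1,a_2\} \text{ and } \{a_2,a_3\}, \text{ each with quota } 1\\
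a_3:\ p',\ p & \text{cells: } \{a_1\},\ \{a_2\},\ \{a_3\}\\
a_4:\ p' &
\end{array}
\]
\caption{Preference lists (left) and quotas (right) of an instance with two crossing classes.}
\label{fig:example}
\end{figure}

\subsection{Our Contribution}

Throughout, $g$ denotes a computable function. The result for rank-maximality is simple, and we include it for comparison.

\begin{theorem}\label{thm:crmm}
The \CRMM\ problem, with quotas and classes on both sides, can be solved in time $g(\tau)\,m^{O(1)}$.
\end{theorem}

Our main result is an algorithm for popular matchings.

\begin{theorem}\label{thm:cpm}
The \CPM\ problem on non-laminar many-to-one instances, with ties allowed, can be solved in time $m^{\tau^{O(\tau)}}$. In particular, it is polynomial-time solvable for every fixed number of crossing classes. Given edge costs of polynomial bit length, a popular matching of minimum cost, if one exists, can be found within the same bound.
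\end{theorem}

The form of this exponent is optimal under the Exponential Time Hypothesis (ETH). All our hardness results concern the question of whether a popular matching exists.

\begin{theorem}\label{thm:tight}
The following hold even when preference lists are strict and of length at most two, and only one post has classes besides its own quota.
\begin{enumerate}
\item[(a)] \CPM\ is {\sf W[2]}-hard with parameter $k+\tau$. Under ETH it has no $g(\tau)\,m^{\tau^{o(\tau)}}$-time algorithm, for any $g$.
\item[(b)] \CPM\ is \NP-hard on instances with $k+\tau=O(\log m)$.
\end{enumerate}
\end{theorem}

One could instead count the classes that must be deleted to make an instance laminar. This can be much smaller than $k$, as one class may cross many others. Theorem~\ref{thm:cpm} does not extend to this measure unless ${\sf P}=\NP$.

\begin{theorem}\label{thm:one}
With ties, \CPM\ is \NP-hard on instances that become laminar when one class is deleted. With strict preferences, it is \NP-hard on instances that become laminar when three classes are deleted. Both statements hold for lists of length at most two.
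\end{theorem}

Finally, we determine the exact complexity of the unrestricted problem.

\begin{theorem}\label{thm:sigma}
With arbitrary classes, \CPM\ is $\Sigma_2^p$-complete, even for strict lists of length at most two.
\end{theorem}

\noindent{\bf Related work:}
Classifications were introduced for stable matchings by Huang~\cite{Huang}. Without classes, our two problems were solved in~\cite{IKMMP,AIKM,MS}. Popular matchings remain tractable under matroid constraints~\cite{Kam,KMSY}. These include laminar classes, but they do not include the two classes of Figure~\ref{fig:example}. We know of no earlier polynomial-time algorithm for \CPM\ even with $k=2$.

Sankar et al.~\cite{SLNN} studied maximum matchings under non-laminar classes. Besides approximation algorithms, they gave an exact algorithm for a constant number of posts, each with a constant number of classes, using one integer variable per region of the Venn diagram. Theorem~\ref{thm:crmm} combines this idea with the network of~\cite{NNP} and the known device of leaving a totally unimodular part of a program continuous (see~\cite{BFNST}). Cseh, Friedrich and Peters~\cite{CFP} showed that popular matchings with lower quotas and post closures can be found in time that is fixed-parameter tractable in the number of posts. In our results the numbers of posts and of non-crossing classes are unbounded.

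On the hardness side, Cs\'aji et al.~\cite{CKTY} treat a single side constraint of a different kind, a lower bound on the weight of the matching. Completeness for $\Sigma_2^p$ is known for stable matchings with diversity constraints~\cite{CGH} and for popularity in hedonic games~\cite{BG}.

\smallskip
\noindent{\bf Our technique:}
We first show, by the proximity method of Cook et al.~\cite{CGST}, that an unpopular matching is beaten by a rival with nearly the same cell counts. For each nearby vector of counts, the absence of such a rival is certified by dual prices. The underlying linear program goes back to~\cite{KMN}. The idea of guessing the few edges that violate complementary slackness comes from the algorithm of Kavitha et al.~\cite{KKMSS} for assignments of small unpopularity margin.

That algorithm searches for one matching with one certificate. We need a matching that has many certificates at once, one for each vector of counts. Our key step (Lemma~\ref{lem:list}) is to compute a short list of price vectors that serves {\em all} the relevant matchings. It rests on the flow-independent minimum cuts that also drive the algorithms of~\cite{NNP}. Doignon's theorem~\cite{Doi} then shows that $2^\tau$ certificates suffice for each matching. As a result, the set of all popular matchings is a union of $m^{\tau^{O(\tau)}}$ sets, each described by bounds on the arcs of one flow network. The matching lower bound encodes the ill-conditioned matrices of Alon and Vu~\cite{AV} as classes.

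\smallskip
\noindent{\em Organization of the paper:}
Section~\ref{sec:cells} describes the structure of the cells and proves Theorem~\ref{thm:crmm}. Section~\ref{sec:pop} develops the proximity bound and the prices. Section~\ref{sec:algo} gives the algorithm for \CPM, and Section~\ref{sec:hard} gives the hardness results.

\section{Cells and the \CRMM\ problem}\label{sec:cells}

\begin{lemma}\label{lem:cells}
At every vertex, the cells and the non-crossing classes together form a laminar family.
\end{lemma}
\begin{proof}
Let $\cX$ be a cluster with union $U$, and let $Y\notin\cX$ be a class of the same vertex. Then $Y$ crosses no member of $\cX$. Suppose that $Y$ contains some $X\in\cX$. A class that crosses $X$ meets $Y$ and does not contain $Y$, so it is contained in $Y$. By connectivity, $U\subseteq Y$. If $Y$ contains no member of $\cX$, then each member contains $Y$ or is disjoint from it, so $Y$ lies inside one cell of $\cX$ or outside $U$. In all cases $Y$ crosses no cell of $\cX$.

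Now let $\cX'$ be another cluster at this vertex, with union $U'$. We cannot have both $U\subseteq Y\in\cX'$ and $U'\subseteq X\in\cX$, as this would give $X=Y$. By symmetry, assume that no member of $\cX'$ contains $U$. Then each member of $\cX'$ lies inside a cell of $\cX$ or outside $U$. Classes that cross intersect, so all of $U'$ lies inside one cell of $\cX$ or outside $U$. Hence no two cells cross. \qed
\end{proof}

Let $Z_1,\ldots,Z_\tau$ be the cells, and let $z(M)=(|M\cap Z_1|,\ldots,|M\cap Z_\tau|)$. We give $Z_i$ the quota $|Z_i|$ unless it is already a class. Let $\cL$ consist of the cells and the non-crossing classes. Every crossing class is a disjoint union of cells. So there are a $0/1$ matrix $Q$ with $\tau$ columns and a vector $b$ such that $M$ is feasible if and only if
\begin{equation}\label{eq:feas}
|M\cap C|\le q(C)\ \text{ for all } C\in\cL,\qquad\text{and}\qquad Qz(M)\le b.
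\end{equation}

\noindent{\bf Algorithm for \CRMM:}
Let $r$ be the largest rank, and give each edge of rank $j$ the weight $(|E|+1)^{r-j}$. The rank-maximal matchings are the feasible matchings of maximum weight. We maximize the weight over $x\in[0,1]^E$ and $z\in\mathbb{Z}^\tau$ subject to
\[
x(C)\le q(C)\quad(C\in\cL),\qquad x(Z_i)=z_i\quad(1\le i\le\tau),\qquad Qz\le b.
\]
A mixed integer program with $\tau$ integer variables can be solved in time $g(\tau)$ times a polynomial in its size~\cite{Len}. Fix an optimal $z$. By Lemma~\ref{lem:cells}, the constraints on $x$ come from two laminar families, one for each side of $G$, so their matrix is totally unimodular. An optimal vertex of the remaining linear program is therefore a feasible matching of maximum weight. This proves Theorem~\ref{thm:crmm}.

\section{Classified popular matchings}\label{sec:pop}

In this section and the next, the instance is many-to-one with $\tau\ge3$. The family $\cL$ contains only the sets belonging to posts, so it is laminar, and the word {\em class} refers to a member of $\cL$. We put
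\[
h=\tau^{4\tau}.
\]
Every applicant receives a last resort edge, which she ranks last and which lies in no class. A {\em matching} now means a choice of exactly one edge $M(a)$ from the set $E(a)$ of edges of each applicant $a$; it need not respect any quota. For $e,e'\in E(a)$, let $\vote(e',e)$ be $1$, $0$ or $-1$ according as $a$ finds $e'$ better than, tied with, or worse than $e$. Thus $\Delta(N,M)=\sum_a\vote(N(a),M(a))$.

\subsection{The flow network and nearby rivals}

We use a version of the network of~\cite{NNP}. The network $H$ has a source $s$, a sink $t$, and a node for every applicant and every class. There is an arc from $s$ to each applicant. An edge $e\in E(a)$ gives an arc from $a$ to the smallest class containing $e$. A class has an arc to the smallest class properly containing it. In both cases the arc goes to $t$ if there is no such class. Matchings correspond to the integral flows that send one unit through each applicant, and the flow leaving a class $C$ is $|M\cap C|$.

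\begin{definition}
A {\em box} is a set of matchings specified by a set of allowed edges and by integer lower and upper bounds on $|M\cap C|$ for the classes $C$.
\end{definition}

An intersection of boxes is a box. One min-cost flow computation in $H$ finds a cheapest member of a box or shows that the box is empty.

\begin{lemma}\label{lem:prox}
If a feasible matching $M$ is not popular, then it is beaten by a feasible matching $N'$ with $\|z(N')-z(M)\|_1\le h$.
\end{lemma}
\begin{proof}
Let $N$ be feasible and beat $M$. The flow of $N$ minus the flow of $M$ is a circulation. Decompose it into unit flows along simple cycles, each agreeing in sign with the circulation on every arc it uses. Adding any subcollection of these cycles to $M$ gives a flow that lies between those of $M$ and $N$ on every arc. It therefore gives a matching $N'$ that respects the quotas of $\cL$. Since $\Delta(\cdot,M)$ is linear in the flow, each cycle has a {\em gain}, and $\Delta(N',M)$ is the sum of the gains of the chosen cycles.

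Each cycle changes $z$ by a vector in $V=\{-1,0,1\}^\tau$. Let $\mu_v$ be the number of cycles with vector $v$, and let $B$ be the matrix with columns $Qv$ for $v\in V$. Then $B\mu=Qz(N)-Qz(M)$. The matrix $B$ has rank at most $\tau$ and entries of absolute value at most $\tau$. The vector $\mu$ lies in the pointed cone
\[
\Lambda=\{x\in\mathbb{R}^V_{\ge0}\ :\ (Bx)_j\ge0\text{ whenever }(B\mu)_j\ge0,\ \ (Bx)_j\le0\text{ whenever }(B\mu)_j<0\}.
\]
An extreme ray of $\Lambda$ with support of size $d$ is determined by $d-1$ rows of $B$ that are linearly independent on this support. Hence $d\le\tau+1$, and by Cramer's rule the ray has an integral generator with entries at most $\tau!\,\tau^\tau\le\tau^{2\tau}$.

By Carath\'eodory's theorem, $\mu=\sum_i\lambda_ir_i$ for at most $3^\tau$ such generators $r_i$ and some $\lambda_i\ge0$. Take $\lfloor\lambda_i\rfloor$ copies of each $r_i$, together with the remainder $\mu-\sum_i\lfloor\lambda_i\rfloor r_i$. This writes $\mu$ as a sum of integral vectors of $\Lambda$, each of $\ell_1$-norm at most $3^\tau(\tau+1)\tau^{2\tau}$. Partition the cycles accordingly.

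The total gain is positive, so some part has positive gain. Let $x$ be its vector, and let $N'$ be obtained by adding its cycles to $M$. Both $x$ and $\mu-x$ lie in $\Lambda$, so $(Bx)_j\le\max\{0,(B\mu)_j\}$ for all $j$. Thus $Qz(N')\le b$, and $N'$ is feasible by~(\ref{eq:feas}). Finally, $\|z(N')-z(M)\|_1\le\tau\|x\|_1\le h$, because $\tau\ge3$. \qed
\end{proof}

\subsection{Prices}

Fix a vector $c\in\mathbb{Z}_{\ge0}^{\cL}$ of quotas. A matching $N$ is {\em $c$-feasible} if $|N\cap C|\le c(C)$ for all classes $C$. For an arbitrary matching $M$, a class $C$ is {\em underfull}, {\em full} or {\em overfull} if $|M\cap C|$ is less than, equal to or greater than $c(C)$. The {\em excess} of $M$ is $\sum_C\max\{0,|M\cap C|-c(C)\}$.

For $y\in\mathbb{Z}_{\ge0}^{\cL}$, define the {\em price} and the {\em slack} of an edge $e\in E(a)$ by
\[
\pi_y(e)=\sum_{C\ni e}y(C),\qquad
\sigma_y(e)=\pi_y(e)+\max_{e'\in E(a)}\bigl(\vote(e',e)-\pi_y(e')\bigr).
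\]
Taking $e'=e$ shows that slacks are non-negative. Let
\begin{equation}\label{eq:phi}
\Phi_c(M,y)=\sum_{C\in\cL}y(C)\bigl(c(C)-|M\cap C|\bigr)+\sum_{e\in M}\sigma_y(e).
\end{equation}
We call $y$ a {\em price vector} if no edge has price more than $2$.

\begin{lemma}\label{lem:dual}
For every matching $M$, the maximum of $\Delta(N,M)$ over $c$-feasible matchings $N$ equals the minimum of $\Phi_c(M,y)$ over price vectors $y$.
\end{lemma}
\begin{proof}
Maximize $\sum_a\sum_{e\in E(a)}\vote(e,M(a))\,x_e$ subject to $x\ge0$, $x(E(a))=1$ for all $a$, and $x(C)\le c(C)$ for all $C$. This program is feasible because of the last resorts. Its matrix is totally unimodular, so it and its dual have integral optimal solutions. For given dual values $y$ on the classes, the best dual value for applicant $a$ is
\[
\alpha_a=\max_{e\in E(a)}\bigl(\vote(e,M(a))-\pi_y(e)\bigr).
\]
The dual objective $\sum_Cc(C)y(C)+\sum_a\alpha_a$ then equals $\Phi_c(M,y)$.

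Suppose that some edge has price at least $3$, and let $C$ be the smallest class containing it with $y(C)>0$. All edges of $C$ have price at least $3$. After lowering $y(C)$ by one, their terms in the maxima above are still at most $-1$, whereas the term of a last resort is at least $-1$. So no $\alpha_a$ changes and the objective does not increase. Repeating this step yields an optimal price vector. \qed
\end{proof}

\begin{lemma}\label{lem:few}
Let $M$ have excess at most $h$, and let $y$ be a price vector with $\Phi_c(M,y)\le0$. Then at most $h$ classes are overfull. Moreover, the number of underfull classes with $y(C)>0$ plus the number of edges of $M$ with positive slack is at most $2h$.
\end{lemma}
\begin{proof}
The first statement is immediate. The only negative terms in~(\ref{eq:phi}) come from overfull classes, and they sum to at least $-2h$ because $y(C)\le2$. Each class or edge counted in the second statement contributes at least $1$. \qed
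\end{proof}

There can be exponentially many price vectors. The next lemma shows that a short list of them, computed without knowing $M$, is enough.

\begin{lemma}\label{lem:list}
Suppose that $c$ has at most $h$ zero entries. In time $m^{O(h)}$ one can compute a list $\cP_c$ of price vectors with the following property. If a matching $M$ has excess at most $h$ and no $c$-feasible matching beats it, then $\Phi_c(M,y)\le0$ for some $y\in\cP_c$.
\end{lemma}
\begin{proof}
A {\em guess} consists of a set $R$ of at most $3h$ edges, a family $\cK$ of at most $3h$ pairwise disjoint classes, and a family $\cD$ of at most $4h$ pairwise disjoint classes. There are $m^{O(h)}$ guesses. We construct one price vector for each.

\smallskip
{\em The price vector of a guess.}
Let $K=\bigcup\cK$ and $D=\bigcup\cD$. Let $A'$ be the set of applicants with no edge in $R$. For $a\in A'$, let $f(a)$ be the set of her most preferred edges outside $D$. Call a class {\em free} if it is disjoint from $R\cup K$. For a family $\cW$ of pairwise disjoint free classes, put
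\[
F(\cW)=K\cup\bigcup\cW,\qquad
\cost(\cW)=\sum_{C\in\cW}c(C)+|\{a\in A':f(a)\not\subseteq F(\cW)\}|.
\]
We claim that one can find in polynomial time a family $\cW^*$ of minimum cost such that $F(\cW)\subseteq F(\cW^*)$ for every family $\cW$ of minimum cost.

Form a network on $s$, $t$, $A'$ and the free classes. Each $a\in A'$ has an arc of capacity $1$ from $s$. For each $e\in f(a)\setminus K$, there is an arc of infinite capacity from $a$ to the smallest free class containing $e$. Each free class $C$ has an arc of capacity $c(C)$ to the smallest free class properly containing it. As before, an arc goes to $t$ if the required class does not exist.

A family $\cW$ gives a cut of capacity $\cost(\cW)$. Its source side consists of $s$, the classes contained in members of $\cW$, and the applicants with $f(a)\subseteq F(\cW)$. Conversely, given a finite cut, let $\cW$ consist of the maximal classes on its source side. The arcs leaving these classes are cut, and each applicant on the source side has $f(a)\subseteq F(\cW)$. So $\cost(\cW)$ is at most the capacity of the cut. Hence the minimum cost equals the minimum cut capacity.

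The nodes that cannot reach $t$ in the residual network of a max-flow form the source side of a minimum cut, and this set contains the source side of every minimum cut. Its maximal classes form the claimed family $\cW^*$. We put
\[
y^*=\one_{\cK}+\one_{\cW^*}+\one_{\cD}
\]
into $\cP_c$, where $\one$ denotes an indicator vector. This is a price vector, since the classes in $\cK\cup\cW^*$ are pairwise disjoint.

\smallskip
{\em The right guess for $M$.}
Let $M$ be as in the statement. By Lemma~\ref{lem:dual}, there is a price vector $y$ with $\Phi_c(M,y)\le0$. Let $\cY$ consist of the maximal classes with $y(C)>0$. Then $y=\one_{\cY}+\one_{\cD}$ for a family $\cD$ of pairwise disjoint classes, whose union $D$ is the set of edges of price $2$. Let $R$ consist of the edges of $M$ with positive slack and one edge of $M$ from each overfull class. Let $\cK$ consist of the members of $\cY$ that are underfull or meet $R$.

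An edge of price $2$ has positive slack, as comparison with the last resort shows. So $M\cap D\subseteq R$, and every member of $\cD$ meets $R$, is underfull, or has $c(C)=0$. Lemma~\ref{lem:few} now gives $|R|\le3h$, $|\cK|\le3h$ and $|\cD|\le4h$. Thus $(R,\cK,\cD)$ is a guess.

For this guess, no free class is overfull. The members of $\cW_0=\cY\setminus\cK$ are free and full, and $F(\cW_0)$ is the set of edges with positive price under $y$.

\smallskip
{\em The family $\cW_0$ has minimum cost.}
Let $M_1=\{M(a):a\in A',\ M(a)\in f(a)\setminus K\}$, and let $\cW$ be any family of pairwise disjoint free classes. An edge of $M_1$ either lies in a class of $\cW$, or lies outside $F(\cW)$, in which case its applicant is counted in $\cost(\cW)$. Hence $|M_1|\le\cost(\cW)$. Equality holds if and only if
\begin{enumerate}
\item[(i)] each $C\in\cW$ contains $c(C)$ edges of $M_1$, and
\item[(ii)] each $a\in A'$ with $f(a)\not\subseteq F(\cW)$ has $M(a)\in f(a)\setminus F(\cW)$.
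\end{enumerate}
We verify these conditions for $\cW_0$. Let $a\in A'$. Under $y$, the edge $M(a)$ has slack $0$ and price $0$ or $1$. If its price is $1$, then all better edges of $a$ have price $2$ and all tied edges have positive price. So $M(a)\in f(a)\subseteq F(\cW_0)$. Since the classes of $\cW_0$ are free and full, this proves~(i).

If $f(a)\not\subseteq F(\cW_0)$, then by the previous case $M(a)$ has price $0$. All better edges then have positive price. Some edge of $f(a)$ has price $0$ and so is not better than $M(a)$. Hence $M(a)\in f(a)$, which proves~(ii).

The minimum cost is therefore $|M_1|$. It follows that $F(\cW_0)\subseteq F(\cW^*)$ and that $\cW^*$ also satisfies (i) and~(ii).

\smallskip
{\em Replacing $y$ by $y^*$.}
We compare the terms of~(\ref{eq:phi}). The classes of $\cW_0$ and $\cW^*$ are all full, so the first sum does not change. Prices rise from $0$ to $1$ on $F(\cW^*)\setminus F(\cW_0)$ and are unchanged elsewhere. So the slack of an edge whose own price is unchanged does not increase.

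Suppose that the price of $M(a)$ rises. Then $M(a)$ lies in a class of $\cW^*$. This class is full, so (i) gives $a\in A'$ and $M(a)\in f(a)$, and then (ii) gives $f(a)\subseteq F(\cW^*)$. The edges that $a$ prefers to $M(a)$ lie in $D$ and have price $2$. The edges tied with $M(a)$ lie in $f(a)\cup D$ and have positive price under $y^*$. Thus $\sigma_{y^*}(M(a))=0$. We conclude that $\Phi_c(M,y^*)\le\Phi_c(M,y)\le0$. \qed
\end{proof}

\section{Algorithm for \CPM\ with few cells}\label{sec:algo}

Let $\cZ$ be the set of integer vectors $\zeta$ with $Q\zeta\le b$ and $0\le\zeta_i\le q(Z_i)$ for all $i$. Let $q_\zeta$ be the quota vector on $\cL$ that equals $\zeta_i$ on $Z_i$ and agrees with $q$ elsewhere. For $\zeta\in\cZ$ it has at most $\tau$ zero entries, so Lemma~\ref{lem:list} applies to it. By~(\ref{eq:feas}), a $q_\zeta$-feasible matching with $\zeta\in\cZ$ is feasible. Conversely, a feasible matching $N$ has $z(N)\in\cZ$ and is $q_{z(N)}$-feasible.

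\begin{definition}
A {\em certificate} $\gamma=(y,R,\nu)$ consists of a price vector $y$, a set $R$ of edges of distinct applicants that have positive slack under $y$, and a number $\nu(C)\in\{0,\ldots,m\}$ for each class with $y(C)>0$. Its box $\mathcal{B}_\gamma$ consists of the matchings $M$ whose edges of positive slack are exactly $R$ and which have $|M\cap C|=\nu(C)$ whenever $y(C)>0$. Its {\em bound} is the affine function
\[
\varphi_\gamma(\zeta)=\sum_{C:\,y(C)>0}y(C)\bigl(q_\zeta(C)-\nu(C)\bigr)+\sum_{e\in R}\sigma_y(e).
\]
\end{definition}

The set $\mathcal{B}_\gamma$ is indeed a box: an applicant with an edge in $R$ is allowed only that edge, and the other applicants are allowed their edges of slack zero. By~(\ref{eq:phi}),
\begin{equation}\label{eq:const}
\Phi_{q_\zeta}(M,y)=\varphi_\gamma(\zeta)\qquad\text{for all }M\in\mathcal{B}_\gamma\text{ and all }\zeta\in\cZ.
\end{equation}
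Algorithm~\ref{algo:cpm} looks for small sets of certificates that together exclude all nearby rivals.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE For every $\zeta\in\cZ$, compute the list $\cP_{q_\zeta}$ of Lemma~\ref{lem:list}.
\STATE Let $\Gamma$ be the set of certificates $(y,R,\nu)$ such that $|R|\le2h$ and, for some $\zeta\in\cZ$, we have $y\in\cP_{q_\zeta}$ and $\nu$ differs from $q_\zeta$ on at most $3h$ classes.
\FOR{every $z\in\cZ$ and every $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\le2^\tau$}
\IF{every $\zeta\in\cZ$ with $\|\zeta-z\|_1\le h$ has $\varphi_\gamma(\zeta)\le0$ for some $\gamma\in\Gamma'$}
\STATE Record the box of all $q_z$-feasible matchings $M$ with $z(M)=z$ that lie in $\mathcal{B}_\gamma$ for every $\gamma\in\Gamma'$.
\ENDIF
\ENDFOR
\STATE Return a cheapest matching in the recorded boxes. If there is none, report that no popular matching exists.
\end{algorithmic}
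\caption{CPM with few cells}
\label{algo:cpm}
\end{algorithm}

\subsection{Correctness and characterization}

We use Doignon's theorem~\cite{Doi}: if finitely many convex subsets of $\mathbb{R}^\tau$ have no integer point in common, then some $2^\tau$ or fewer of them have no integer point in common.

\begin{lemma}\label{lem:char}
A matching is popular if and only if it lies in a box recorded by Algorithm~\ref{algo:cpm}.
\end{lemma}
\begin{proof}
Let $M$ lie in the box recorded for $z$ and $\Gamma'$. Then $M$ is feasible. Let $N$ be a feasible matching such that $\zeta=z(N)$ satisfies $\|\zeta-z\|_1\le h$. Some $\gamma=(y,R,\nu)\in\Gamma'$ has $\varphi_\gamma(\zeta)\le0$. Since $N$ is $q_\zeta$-feasible, Lemma~\ref{lem:dual} and~(\ref{eq:const}) give
\[
\Delta(N,M)\le\Phi_{q_\zeta}(M,y)=\varphi_\gamma(\zeta)\le0.
\]
By Lemma~\ref{lem:prox}, $M$ is popular.

Conversely, let $M$ be popular and let $z=z(M)$. Let $\Pi$ be the polytope defined by the inequalities of $\cZ$ and $\|\zeta-z\|_1\le h$. Consider an integer point $\zeta$ of $\Pi$. With respect to $q_\zeta$, only cells can be overfull, so $M$ has excess at most $h$. No $q_\zeta$-feasible matching beats $M$. Lemma~\ref{lem:list} therefore gives $y\in\cP_{q_\zeta}$ with $\Phi_{q_\zeta}(M,y)\le0$. Let $\gamma(\zeta)$ be the certificate with price vector $y$ whose box contains $M$. It belongs to $\Gamma$ by Lemma~\ref{lem:few}, and $\varphi_{\gamma(\zeta)}(\zeta)\le0$ by~(\ref{eq:const}).

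It follows that $\Pi$ and the convex sets $\{\xi\in\mathbb{R}^\tau:\varphi_{\gamma(\zeta)}(\xi)\ge1\}$, for $\zeta\in\Pi\cap\mathbb{Z}^\tau$, have no common integer point. By Doignon's theorem, this remains true if we keep $\Pi$ and only the sets of some family $\Gamma'$ of at most $2^\tau$ of these certificates. The bounds take integer values at integer points, so $z$ and $\Gamma'$ pass the test in Step~4. The box recorded for them contains $M$. \qed
\end{proof}

\noindent{\bf Running time:}
We have $|\cZ|\le(m+1)^\tau$ and $|\Gamma|=m^{O(h)}$. So the loop has $m^{O(2^\tau h)}$ iterations. Each scans $\cZ$ once and produces at most one box, which is handled by one min-cost flow computation. Since $2^\tau h=\tau^{O(\tau)}$, Theorem~\ref{thm:cpm} follows.

\section{Hardness for crossing classes}\label{sec:hard}

We return to the terminology of Section~\ref{sec:intro}, without last resorts. The \SC\ problem asks whether at most $\ell$ of the given sets cover a given universe. It is \NP-hard and {\sf W[2]}-hard with parameter $\ell$. Under ETH, it cannot be solved in time $g(\ell)\,|I|^{o(\ell)}$ on instances $I$~\cite{CHKX,Cygan}.

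The budget $\ell$ can be raised by one without changing the answer, by adding a new element and the corresponding singleton set. By listing every set twice, we may also assume that each element $i$ lies in $d_i\ge2$ sets. From such an instance we build the following {\em frame}.

\smallskip
\noindent{\bf Posts:}
There is a {\em home post} $p_i$ of quota $d_i-1$ for each element $i$, and one more home post $p_0$ of quota $1$. There is also a post $p^*$, whose quota will always be its number of neighbors.

\smallskip
\noindent{\bf Applicants and preferences:}
For each set $S$ and each $i\in S$, there is a {\em selector} $a_{i,S}$ with the strict list $p_i,\,p^*$. There are three {\em triggers}, each with the strict list $p_0,\,p^*$.

\smallskip
\noindent{\bf Classes:}
At $p^*$, the triggers form a class $T$ of quota $1$. For each set $S$, the selectors $a_{i,S}$ with $i\in S$ form a class of $p^*$ of quota $1$.

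\smallskip
The triggers are an adaptation of the standard instance with no popular matching~\cite{AIKM}. In all our constructions, a home post has no further classes and has more neighbors than its quota, and these neighbors list only the home post followed by $p^*$. Also, every class of $p^*$ contains all the triggers or none. The next lemma uses only these properties and the class $T$.

\begin{lemma}\label{lem:home}
(a) A popular matching fills every home post and assigns no trigger to $p^*$.

\noindent(b) Suppose that $M$ fills a home post and leaves its other neighbors unmatched, and let $N$ be feasible. The neighbors of this post contribute to $\Delta(N,M)$ at most the number of them that are unmatched in $M$ and assigned to $p^*$ in $N$.
\end{lemma}
\begin{proof}
(a) If a home post has a vacancy, one of its neighbors can move there and nobody loses. Suppose that a trigger is at $p^*$. A second trigger is at $p_0$, and the third is unmatched. Move the first to $p_0$, move the third to $p^*$, and leave the second unmatched. The result is feasible and wins by two votes to one.

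(b) The applicants who enter the home post are no more numerous than those who leave it, and everyone who leaves it prefers $M$. The only other neighbors who prefer $N$ are those counted in the statement. \qed
\end{proof}

\subsection{Threshold gadgets}

A {\em gadget} adds applicants, posts and classes to the frame. The new applicants may list $p^*$ but no home post. Each new class contains all the selectors or none, and all the triggers or none. A matching of the new applicants {\em fits} $(x,\beta)$, where $\beta\in\{0,1\}$, if it respects all the new quotas when $x$ selectors and $\beta$ triggers are also assigned to $p^*$.

\begin{definition}
A gadget has {\em threshold} $\theta$ if there are matchings $M_0$ fitting $(0,0)$ and $M_1$ fitting $(\theta,1)$ such that, for all $x$ and $\beta$, every $N$ fitting $(x,\beta)$ satisfies
\begin{enumerate}
\item[(G1)] $\Delta(N,M_0)\le-x$, with strict inequality if $\beta=1$ and $x<\theta$;
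\item[(G2)] $\Delta(N,M_1)\le\theta-x$.
\end{enumerate}
Here only the new applicants vote.
\end{definition}

\begin{lemma}\label{lem:red}
The frame with a gadget of threshold $\theta$ has a popular matching if and only if the universe can be covered by at most $\theta-1$ sets.
\end{lemma}
\begin{proof}
Given such a cover, choose for each element $i$ a set $S(i)$ of the cover that contains $i$. Leave $a_{i,S(i)}$ unmatched and assign the other selectors to their home posts. Assign one trigger to $p_0$ and use $M_0$ in the gadget. Call this matching $M$.

Let $N$ be feasible, with $x$ selectors and $\beta$ triggers at $p^*$. The selectors unmatched in $M$ lie in at most $\theta-1$ classes of quota $1$. By Lemma~\ref{lem:home}(b), the selectors and triggers contribute at most $\min\{x,\theta-1\}+\beta$ to $\Delta(N,M)$. This equals $x+1$ if $\beta=1$ and $x<\theta$, and it is at most $x$ otherwise. By (G1), $\Delta(N,M)\le0$. So $M$ is popular.

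Conversely, let $M$ be popular, with $x$ selectors at $p^*$. By Lemma~\ref{lem:home}(a), two triggers are unmatched, and each element has exactly one selector who is not at her home post. The sets of these selectors form a cover. Suppose that it has at least $\theta$ sets. Keep the edges of $M$ at the home posts and discard the rest. Assign to $p^*$ an unmatched trigger and $\theta$ of these selectors with distinct sets, and use $M_1$ in the gadget. The resulting matching $N$ is feasible. The selectors contribute $\theta-x$ to $\Delta(N,M)$ and the triggers contribute $1$. By (G2), the gadget contributes at least $x-\theta$. So $N$ beats $M$, a contradiction. \qed
\end{proof}

Thus any gadget of known threshold $\theta>\ell$ gives a reduction from \SC, once the budget is raised to $\theta-1$.

\subsection{Large thresholds from few cells}

Consider a system of inequalities $\sum_{j=0}^n\alpha_jw_j\le0$ in non-negative integer variables $w_0,\ldots,w_n$. Call it {\em simple} if in each inequality all coefficients lie in $\{-1,0,1\}$, at least one equals $-1$, and $\alpha_0\ne-1$.

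\begin{lemma}\label{lem:system}
Suppose that the minimum of $w_n$ over the solutions of a simple system with $w_0=1$ is $\theta\ge1$, and that it is attained by a solution with entries at most $U$. Then there is a gadget of threshold $\theta$ with fewer than $2nU$ applicants, all of whom list only $p^*$. The resulting instance has $\tau\le4n+1$, and $k$ is at most $n$ plus the number of inequalities.
\end{lemma}
\begin{proof}
Let $V_0$ be the set of triggers and $V_n$ the set of selectors. Introduce groups $V_1,\ldots,V_{n-1}$ and $\bar V_1,\ldots,\bar V_n$ of $U$ new applicants each. For $1\le j\le n$, give $p^*$ the class $V_j\cup\bar V_j$ with quota $U$. For each inequality, give it the class
\[
\bigcup_{j:\,\alpha_j=1}V_j\ \cup\bigcup_{j:\,\alpha_j=-1}\bar V_j
\qquad\text{with quota}\qquad U\cdot|\{j:\alpha_j=-1\}|.
\]
If $p^*$ takes $w_j$ applicants from each $V_j$ and $U-w_j$ from each $\bar V_j$, then this quota is respected exactly when $w$ satisfies the inequality.

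Let $M_0$ and $M_1$ be the matchings of the new applicants that correspond in this way to the zero solution and to the given optimal solution. Then $|M_0|=nU$ and $|M_1|=nU-\theta$. Let $N$ fit $(x,\beta)$. The new applicants have lists of length one, so $\Delta(N,M_i)=|N|-|M_i|$. The classes $V_j\cup\bar V_j$ give $|N|+x\le nU$, which yields the inequalities in (G1) and (G2). If equality holds, all these classes are filled, so the numbers of applicants taken from the $V_j$ form a solution with $w_0=\beta$ and $w_n=x$. This is impossible if $\beta=1$ and $x<\theta$.

The classes of the frame cross nothing, which gives the bound on $k$. Every cell is a union of some of the $2n+1$ groups, and the cells are distinct members of a laminar family. Hence $\tau\le2(2n+1)-1$. \qed
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:tight}.}
For (b), use the system $w_j\ge w_0+\cdots+w_{j-1}$ for $1\le j\le n$. It has $\theta=U=2^{n-1}$. Choosing the least $n$ with $2^{n-1}>\ell$ gives a polynomial-time reduction with $k+\tau=O(n)=O(\log m)$.

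For (a), let $\chi(d)$ be the largest absolute value of an entry in the inverse of an invertible $d\times d$ matrix with entries $0$ and $1$. Alon and Vu~\cite{AV} proved that $\chi(d)=d^{(1/2+o(1))d}$. By exhaustive search, in time depending only on $\ell$, find the least $d$ with $\chi(d)>\ell$ and such a matrix $W$ with $|(W^{-1})_{ij}|>\ell$ for some $i,j$. Then $d\log d=O(\log\ell)$. Let $\varepsilon$ be the sign of this entry and $e_j$ the $j$th unit vector. Take the variables $w_0$, $\lambda$, $u_1,\ldots,u_d$, $v_1,\ldots,v_d$ and $w_n$, so that $n=2d+2$, with the constraints
\[
w_0\le\lambda,\qquad W(u-v)=\lambda e_j,\qquad \varepsilon(u_i-v_i)\le w_n.
\]
Write each equation as two inequalities. No row of $W$ is zero, so the system is simple.

A solution with $w_0=1$ has $w_n\ge\lambda\,|(W^{-1})_{ij}|>\ell$. An optimal solution is obtained from the least positive integer $\lambda$ for which $\lambda W^{-1}e_j$ is integral, by taking $u$ and $v$ to be the positive and negative parts of this vector. Here $\lambda\le|\det W|$, so by Cramer's rule all entries of this solution are at most $U=d!=\ell^{O(1)}$.

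Lemmas~\ref{lem:red} and~\ref{lem:system} now give an equivalent \CPM\ instance with $m=|I|^{O(1)}$ and $k+\tau=O(d)$. This proves {\sf W[2]}-hardness. Moreover, $\tau\log\tau=O(\log\ell)$. An algorithm with running time $g(\tau)\,m^{\tau^{o(\tau)}}$ would therefore solve \SC\ in time $g'(\ell)\,|I|^{\ell^{o(1)}}$ for some computable $g'$, contradicting ETH. \qed

\subsection{One class away from laminar}

\noindent{\em Proof of Theorem~\ref{thm:one}.}
We construct gadgets of threshold $\theta=\ell+1$ in polynomial time. Add a post $p'$, whose quota is its number of neighbors. Add applicants $b_1,\ldots,b_{2\theta}$, each adjacent to $p^*$ and $p'$. The {\em forward} edge of $b_i$ goes to $p^*$ if $i$ is even and to $p'$ if $i$ is odd. Her other edge is her {\em backward} edge. Add also a group $O$ of $\theta$ applicants who list only $p^*$. The new classes are:
\begin{enumerate}
\item the triggers together with the backward edge of $b_1$, with quota $1$;
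\item for $1\le i<2\theta$, the forward edge of $b_i$ together with the backward edge of $b_{i+1}$, with quota $1$;
\item $O$ together with the selectors, with quota $\theta$;
\item $O$ together with the $\theta$ forward edges at $p^*$, with quota $\theta$.
\end{enumerate}
Without the last class, the instance is laminar. Let $M_0$ use all backward edges and match all of $O$. Let $M_1$ consist of all forward edges. These matchings fit $(0,0)$ and $(\theta,1)$ respectively.

\smallskip
{\em With ties.} Let each $b_i$ be indifferent between her two posts. Suppose that $N$ fits $(x,\beta)$, leaves $u$ of the $b_i$ unmatched, and matches $v$ members of $O$. Then
\begin{equation}\label{eq:chain}
\Delta(N,M_0)\le v-\theta-u,\qquad\Delta(N,M_1)\le v.
\end{equation}
The class in item~3 gives $v\le\theta-x$. This proves (G2) and the inequality in (G1), which is strict if $u>0$. If $u=0$ and $\beta=1$, then the classes in items~1 and~2 force $b_1,b_2,\ldots$ in turn onto their forward edges. The class in item~4 then gives $v=0$. So $\Delta(N,M_0)\le-\theta$, which is less than $-x$ when $x<\theta$.

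\smallskip
{\em With strict preferences.} Let each $b_i$ prefer her forward edge. For each of $p^*$ and $p'$, add $\theta$ further applicants who list only that post. Add also a class of quota $\theta$ consisting of these applicants and the $\theta$ forward edges at that post. The further applicants are matched in $M_0$ and unmatched in $M_1$. Deleting these two classes and the class in item~4 leaves a laminar instance.

If $N$ uses $j$ forward edges, then it matches at most $2\theta-j$ of the further applicants. Together with the $b_i$, they contribute at most $(j-u)-j=-u$ to $\Delta(N,M_0)$, and at most $-(2\theta-j)+(2\theta-j)=0$ to $\Delta(N,M_1)$. So~(\ref{eq:chain}) still holds, and the rest of the argument is unchanged. In both cases Lemma~\ref{lem:red} completes the proof. \qed

\subsection{Arbitrary classifications}

\noindent{\em Proof of Theorem~\ref{thm:sigma}.}
Membership in $\Sigma_2^p$ follows from the definition of popularity. For hardness, let $\psi$ be a 3-CNF formula on a set $X\cup Y$ of $n$ variables. It is $\Sigma_2^p$-hard to decide whether some assignment to $X$ has no extension that satisfies $\psi$~\cite{Sto}.

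We keep $p^*$, $p_0$, the triggers and the class $T$. For each variable $v$, we introduce two literal applicants $v$ and $\bar v$, and a placeholder $o_v$. If $v\in X$, the two literal applicants have their own home post $p_v$ of quota $1$, and both have the list $p_v,\,p^*$. All the other new applicants list only $p^*$. The post $p^*$ has the following further classes.
\begin{enumerate}
\item For each variable $v$, the classes $\{v,\bar v,o_v\}$ and $T\cup\{o_v\}$, each with quota $1$.
\item For each clause, the class consisting of $T$ and the negations of the literals of the clause. Its quota is the number of these literals.
\end{enumerate}
Thus $p^*$ can take a trigger together with one literal of each variable exactly when these literals satisfy $\psi$.

Suppose that an assignment $\eta$ to $X$ has no satisfying extension. Let $M$ assign all placeholders to $p^*$, one trigger to $p_0$, and the false literal of each $v\in X$ to $p_v$. Let $N$ be feasible. By Lemma~\ref{lem:home}(b), the triggers contribute to $\Delta(N,M)$ at most the number of triggers at $p^*$ in $N$, which is at most $1$. Each triple $\{v,\bar v,o_v\}$ contributes at most $0$; for $v\in X$ this again uses Lemma~\ref{lem:home}(b). So if $N$ beats $M$, then it has a trigger at $p^*$ and every triple contributes exactly $0$. All placeholders are then unmatched in $N$. Hence each triple has a literal at $p^*$, and for $v\in X$ it is the literal that is true under $\eta$. These literals form a satisfying extension of $\eta$, a contradiction. So $M$ is popular.

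Conversely, let $M$ be popular. By Lemma~\ref{lem:home}(a), all home posts are filled and no trigger is at $p^*$. So $p^*$ has at most $n$ applicants. Define $\eta$ by making true, for each $v\in X$, the literal that is not at $p_v$. Suppose that $\eta$ has a satisfying extension. Keep the edges at the home posts, and replace the applicants at $p^*$ by the $n$ true literals and an unmatched trigger. The new matching is feasible. Every affected applicant moves between $p^*$ and being unmatched, and $p^*$ now has $n+1$ applicants. So the new matching beats $M$, a contradiction. \qed

\smallskip
\noindent{\bf Remark:}
Our bounds are tight in terms of the number of cells. In terms of the number of crossing classes alone, Theorem~\ref{thm:cpm} gives the exponent $2^{O(k2^k)}$, whereas the proof of Theorem~\ref{thm:tight} excludes only $k^{o(k)}$ under ETH. We leave this gap open.

\end{document}
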